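\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Relative Investment Games in Correlated Jump Diffusion Markets:\\ Hardness of Uniqueness and of Equilibrium Computation}
\author{Claude}
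\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constant Nash equilibria of the $n$-agent relative investment game of Lu, Hu, Yang and Zhu, allowing a general Brownian covariance matrix and $m$ common Poisson processes. For $m=1$, the game can have order $2^n$ constant equilibria, and deciding whether there is only one is coNP-hard. Under position limits, an approximate equilibrium can nevertheless be found in polynomial time when $m\le1$, whereas the problem is PPAD-complete when $m=2$, the data and accuracy being written in binary. If $m$ may grow with $n$, the problem is PPAD-complete even for polynomially bounded data, inverse polynomial accuracy and uncorrelated Brownian motions. The lower bounds hold for agents who share any fixed exponential or power utility with rational parameters and competition weight in $(0,1)$. Except for the uncorrelated version, they also hold without position limits. All of them come from one construction, which turns an arithmetic circuit into a market whose equilibria are the fixed points of a small perturbation of that circuit.
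\end{abstract}

\section{Introduction}

When investors who compare their wealth with that of their peers trade in a log-normal market, their constant Nash equilibrium solves a linear system \cite{LZ}. Price jumps make the system nonlinear. Lu, Hu, Yang and Zhu \cite{LHYZ} derived it for a market with one common Brownian motion, one common Poisson process and individual noise of both kinds. They gave sufficient conditions for it to have a unique solution. They also proposed a reinforcement learning solver for games driven by general It\^o--L\'evy processes, and named its scaling to many agents and its convergence analysis as future work.

We ask how far these two contributions extend to markets with a richer dependence between stocks. Can the sufficient conditions be replaced by an exact criterion that is efficiently checkable? Can any solver have a running time polynomial in the number of agents? Under standard complexity assumptions, and with a general Brownian covariance, the first answer is negative as soon as there is one common Poisson process. Under position limits, the second answer changes between one and two such processes.

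\smallskip
\noindent\textbf{Related literature.}
For diffusion markets, existence and uniqueness results appear in \cite{ET,LZ,FZ}, and examples without equilibrium in \cite{FdR}. A semimartingale market shared by all agents is treated in \cite{BG}. For individual stocks with jumps, \cite{BWY,JLWZ} obtain approximate equilibria from mean field limits, and \cite{BS} proves existence under general common jumps and position limits by Schauder's theorem. The game of \cite{LHYZ} also serves as a numerical benchmark in \cite{GHYZ}. The authors of \cite{JLWZ} describe the explicit solution of their finite game as generally intractable. We know of no earlier computational lower bound for these games.

PPAD \cite{Pap} is the complexity class of approximate Brouwer fixed points, and its complete problems are believed to have no polynomial-time algorithm. Finding equilibria is PPAD-complete for general concave games \cite{PVZ} and for certain network Cournot games \cite{HM}, and deciding uniqueness is hard for bimatrix games \cite{GZ}. The closest analogue of our results is the theory of bimatrix games of low rank. Games of rank one are solvable in polynomial time, yet can have exponentially many equilibria \cite{AGMSS}, and games of rank three are PPAD-hard \cite{Mehta}. From these two papers we take the ideas of bisecting on one parameter, and of evaluating a circuit by a parametrized optimization problem closed by a few feedback variables. Those results do not apply to portfolio games, where the utility is fixed, best responses are smooth, positions may be unbounded, and only the market can be chosen.

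\smallskip
\noindent\textbf{Our contribution.}
Let $m$ be the number of common Poisson processes. In items 2--4 all agents share a fixed exponential or power utility with rational parameters, and the competition weight may be arbitrarily small.
\begin{enumerate}
\item Under position limits and for $m\le1$, we compute an approximate constant equilibrium in polynomial time, with no smallness condition (Theorem~\ref{thm.upper}). This covers the market of \cite{LHYZ}.
\item For $m=1$ and a general covariance, there can be $c\,2^n$ constant equilibria, and deciding uniqueness is coNP-hard (Theorems~\ref{thm.count} and~\ref{thm.unique}).
\item For $m=2$ and a general covariance, finding an approximate constant equilibrium is PPAD-hard, with or without position limits (Theorem~\ref{thm.two}). The hard instances use exponentially large numbers. Under position limits, Theorem~\ref{thm.upper} shows that polynomially bounded instances are easy for every fixed $m$.
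\item For unbounded $m$, hardness holds with polynomially bounded numbers (Theorem~\ref{thm.strong}). Under position limits the covariance can be diagonal, so that the only change to the market of \cite{LHYZ} is that the common jump has a random size. Under position limits, both PPAD-hardness results extend to solvers that return open-loop strategies or feedback rules with a controlled Lipschitz constant (Corollary~\ref{cor.dynamic}).
\end{enumerate}
These are worst-case results. We do not claim items 2 and 3 for the one-factor covariance of \cite{LHYZ}.

Section~\ref{sec.game} defines the game and states the upper bounds. Section~\ref{sec.sim} contains the construction, Section~\ref{sec.lower} derives the lower bounds from it, and Section~\ref{sec.conclusion} concludes. Three supporting proofs are in the appendices.

\section{The multi-agent portfolio game}\label{sec.game}

Agent $i\in\{1,\dots,n\}$ trades a bond with zero interest rate and a stock $S^i$, where $\dif S^i_t=S^i_{t-}\dif R^i_t$ and
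\begin{equation}\label{eq.stock}
R^i_t=\mu_it+W^i_t+\alpha_iM^i_t+\sum_{k=1}^m\beta_{ik}M^{0,k}_t .
\end{equation}
Here $\mu_i>0$, $\alpha_i>-1$, $\beta_{ik}>-1$, and $W$ is a Brownian motion with covariance matrix $\Sigma$, where $\Sigma_{ii}>0$. The compensated Poisson processes $M^i$ and $M^{0,k}$ have intensities $\lambda_i>0$ and $\Lambda_k>0$, and are independent of each other and of $W$. The market of \cite{LHYZ} has $m=1$ and $\Sigma=\diag(\nu_i^2)+\sigma\sigma^{\top}$. The $m$ common processes can also be viewed as one Poisson clock whose jump vector takes $m$ values.

We consider two versions of the game, both with weights $\theta_i\in(0,1)$:
\begin{align*}
\text{exponential:}&& \dif X^i_t&=\pi^i_t\dif R^i_t, & U_i(x)&=-\exp\Big(\sum_jq_{ij}x_j\Big), & q_{ij}&=-\frac{1}{\delta_i}\Big(1_{i=j}-\frac{\theta_i}{n}\Big),\\
\text{power:}&& \dif X^i_t&=\pi^i_tX^i_{t-}\dif R^i_t, & U_i(x)&=\frac1{p_i}\prod_jx_j^{q_{ij}}, & q_{ij}&=p_i\Big(1_{i=j}-\frac{\theta_i}{n}\Big),
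\end{align*}
where $\delta_i>0$ and $p_i\in(0,1)$. Agent $i$ maximizes $J_i=\E[U_i(X_T)]$, and we take $X_0=(1,\dots,1)$.

Let $\mathcal D_i=\R$ in the exponential case. In the power case, let $\mathcal D_i$ be the interval on which $1+\alpha_i\pi_i$ and all $1+\beta_{ik}\pi_i$ are positive. In the \emph{free game}, a strategy is any predictable process with values in some compact subset of $\mathcal D_i$. In the \emph{restricted game}, it takes values in a given compact interval $A_i\subset\mathcal D_i$, and we write $A=\prod_iA_i$. A profile is a Nash equilibrium if no agent can increase $J_i$ by changing her own strategy. Vectors carry the maximum norm $|\cdot|$.

\subsection{Constant equilibria}

Let $\chi(x)=\log(1+x)$ in the power case and $\chi(x)=x$ in the exponential case. In the symbols $\pm$ and $\mp$, the upper sign refers to the power case. Define the \emph{rate} $c_i$ by
\begin{equation}\label{eq.rate}
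\begin{aligned}
\pm c_i(\pi)={}&\sum_jq_{ij}\mu_j\pi_j+\frac12\sum_{j,l}\big(q_{ij}q_{il}+\chi''(0)q_{ij}1_{j=l}\big)\Sigma_{jl}\pi_j\pi_l\\
&+\sum_{(\lambda,\Delta)}\lambda\Big(\ee^{\sum_jq_{ij}\chi(\Delta_j\pi_j)}-1-\sum_jq_{ij}\Delta_j\pi_j\Big).
\end{aligned}
\end{equation}
The last sum runs over the $n+m$ Poisson processes, $\lambda$ being the intensity and $\Delta\in\R^n$ the jump of $R$. By It\^o's formula, $U_i(X_t)$ has drift $|U_i(X_t)|\,c_i(\pi_t)$.

Put $\mathbf b_k(\pi)=\frac1n\sum_j\chi(\beta_{jk}\pi_j)$. Then $\partial_ic_i(\pi)=|q_{ii}|\,F_i(\pi,\mathbf b(\pi))$, where in the exponential case
\begin{equation}\label{eq.Fexp}
F_i(\pi,b)=\mu_i-\frac{\Sigma_{ii}\pi_i}{\delta_i}+\frac{\theta_i(\Sigma\pi)_i}{n\delta_i}
+\lambda_i\alpha_i\big(\ee^{q_{ii}\alpha_i\pi_i}-1\big)+\sum_k\Lambda_k\beta_{ik}\big(\ee^{-(\beta_{ik}\pi_i-\theta_ib_k)/\delta_i}-1\big),
\end{equation}
and in the power case
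\begin{equation}\label{eq.Fpow}
\begin{aligned}
F_i(\pi,b)={}&\mu_i-(1-p_i)\Sigma_{ii}\pi_i-\frac{p_i\theta_i}{n}(\Sigma\pi)_i+\lambda_i\alpha_i\big((1+\alpha_i\pi_i)^{q_{ii}-1}-1\big)\\
&+\sum_k\Lambda_k\beta_{ik}\big((1+\beta_{ik}\pi_i)^{p_i-1}\ee^{-p_i\theta_ib_k}-1\big).
\end{aligned}
\end{equation}
In the market of \cite{LHYZ}, the equations $F_i(\pi,\mathbf b(\pi))=0$ are the systems derived there. Each $c_i$ is strongly concave in $\pi_i$.

\begin{lemma}\label{lem.static}
A constant profile $\pi^*$ is a Nash equilibrium if and only if each $\pi_i^*$ maximizes $c_i(\cdot,\pi^*_{-i})$, over $\mathcal D_i$ in the free game and over $A_i$ in the restricted game.
\end{lemma}

\begin{proof}
For any profile, $U_i(X_t)\exp(\mp\int_0^tc_i(\pi_{t'})\dif t')$ is $U_i(X_0)$ times a positive stochastic exponential with bounded coefficients, so it is a martingale. A constant profile therefore has payoff $U_i(X_0)\ee^{\pm Tc_i(\pi)}$, which is strictly increasing in $c_i(\pi)$. Moreover, any profile with $c_i(\pi_t)\le c_i(\pi^*)$ for all $t$ has payoff at most $U_i(X_0)\ee^{\pm Tc_i(\pi^*)}$.
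\end{proof}

From now on, \emph{equilibrium} means constant Nash equilibrium unless stated otherwise.

\subsection{The computational problem and upper bounds}

\begin{definition}
The regret of agent $i$ is $\Reg_i(\pi)=\sup_yc_i(y,\pi_{-i})-c_i(\pi)$, with $y$ ranging over $\mathcal D_i$ or $A_i$ as above. An \emph{$\varepsilon$-equilibrium} is a feasible constant profile at which all regrets are at most $\varepsilon$.
\end{definition}

An instance consists of rational data (the market, the preferences, the box $A$ if there is one, and $\varepsilon$) and an integer $H\ge2$, its \emph{height}, all written in binary. The height bounds $n$, $m$, and the numerators and denominators of the data. For the restricted exponential game we also require $|\Delta_j\pi_j|/\delta_i\le\lfloor\log_2H\rfloor$ on $A$ for all $i,j,\Delta$, since otherwise the rates could have exponentially many digits. In the power case $1+\Delta_j\pi_j\ge H^{-2}$ on $A$ automatically. In both cases the rates and their derivatives of any fixed order are at most $H^{O(1)}$ on $A$.

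\begin{theorem}\label{thm.upper}
Consider the restricted game with exponential or power utilities. The agents may be heterogeneous.
\begin{enumerate}
\item[(i)] An equilibrium exists. If $m=0$, it is unique.
\item[(ii)] If $m\le1$, an $\varepsilon$-equilibrium can be found in time polynomial in $n$ and $\log H$.
\item[(iii)] In general, finding an $\varepsilon$-equilibrium is in PPAD, and can be done in time $H^{O(m+1)}$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app.upper}, freezes $b$ in \eqref{eq.Fexp}--\eqref{eq.Fpow}, as is customary for aggregative games \cite{CH}. What remains is a convex minimization problem.

\section{Markets that evaluate circuits}\label{sec.sim}

In this section and the next, all agents have the same rational $\theta\in(0,1)$, and either the same rational $\delta>0$ or the same rational $p\in(0,1)$. \emph{Constants}, such as $C$ and $c$, depend only on these preferences.

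\begin{definition}
A \emph{circuit} with input $s\in\R^m$ sets $v_k=s_k$ for $k\le m$, and then computes its gates $v_i=\ell_i(v_1,\dots,v_{i-1})^2$ in order. Its outputs are $P_k(s)=\ell_k^{\rm out}(v)$, $k\le m$. The forms $\ell_i$ and $\ell^{\rm out}_k$ are affine, with coefficients in $L^{-1}\mathbb Z\cap[-L,L]$ for an integer $L$. Inputs have \emph{level} $0$. The level of a gate is the least positive integer exceeding the levels of the variables in its form, and the \emph{depth} $D$ is the largest level. The circuit is \emph{bounded} if $|\ell_i|\le1$ at every gate for all $s\in[-1,1]^m$.
\end{definition}

\begin{theorem}\label{thm.sim}
There are constants $C_*\ge1$ and $0<\tau_*\le1/(25C_*)$, with $1/\tau_*$ an integer, such that the following holds. Let $P$ be computed by a bounded circuit with $m\ge1$ inputs and $n-4m$ gates. Suppose that $|P|\le\tau\le\tau_*$ on $[-1,1]^m$, where $1/\tau$ is an integer. In time polynomial in $n$ and $\log(L/\tau)$, one can construct a market with $n$ agents and $m$ common Poisson processes, a box $A$, a number $\varepsilon>0$, and a rational affine map $\pi\mapsto s(\pi)\in\R^m$, with these properties.
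\begin{enumerate}
\item[(a)] The height is at most $(nL/\tau)^{(D+2)^C}$. The volatilities $\sqrt{\Sigma_{ii}}$ are rational, and the Brownian correlations between distinct stocks are at most $1/(2n)$ in absolute value.
\item[(b)] If $\pi$ is an $\varepsilon$-equilibrium of the free or the restricted game, then $s=s(\pi)$ satisfies $|s|\le2\tau$ and $|s-P(s)|\le C_*\tau^2$.
\item[(c)] The two games have the same equilibria. The map $s(\cdot)$ is a bijection from these onto the fixed points of a map $\widetilde P$ of $[-2\tau,2\tau]^m$ into itself, with
\[
|\widetilde P-P|\le C_*\tau^2,\qquad \Lip\widetilde P\le2\Lip P+\tfrac14 .
\]
Here $\Lip P$ is taken on $[-1,1]^m$.
\end{enumerate}
\end{theorem}

The construction rests on three effects. An individual jump makes a best response nonlinear, so an agent can square a small signal. This use of Taylor's formula is familiar from approximation by neural networks \cite{Pinkus}. Next, a Brownian correlation passes a signal from a stock of large variance to one of small variance, with almost no reaction in the other direction. Finally, a common jump can carry a signal back. Each agent weighs the jump by her own marginal utility in that event, so a rare jump can matter to one agent and be negligible for the other.

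Call a positive number \emph{moderate} if it is at most $(nL/\tau)^{(D+2)^C}$ for a constant $C$. This property survives a bounded number of products and of powers with exponent $O(D+2)$. Below we choose small parameters $\xi,\eta,\zeta,\varsigma,\varepsilon$, in this order, each the reciprocal of a moderate integer. We write $O^*(\zeta)$ for a quantity bounded by $\zeta$ times a moderate number that does not depend on $\zeta$ or on later choices.

\subsection{A common form for both utilities}

In the exponential case, put
\[
x=\frac{1-\theta/n}{\delta}\,\pi,\qquad h(x)=\ee^{-x},\qquad\gamma=\frac{\theta}{n-\theta}\in(0,\tfrac13),\qquad a=\frac12 .
\]
In the power case, put $r=1-p+p\theta/n\in(1-p,1)$ and
\[
x=r\pi,\qquad h(x)=(1+x/r)^{-r}\ \ (x>-r),\qquad\gamma=-\frac{p\theta}{nr}\in(-1,0),\qquad a=\frac{1-p}2 .
\]
In both cases $1/|\gamma|\le Cn$, and $F_i(\pi,\mathbf b(\pi))$ equals
\begin{equation}\label{eq.normal}
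\mu_i-\Sigma_{ii}x_i+\gamma\sum_{j\ne i}\Sigma_{ij}x_j+\lambda_i\alpha_i\big(h(\alpha_ix_i)-1\big)
+\sum_k\Lambda_k\beta_{ik}\Big(h(\beta_{ik}x_i)\prod_{j\ne i}h(\beta_{jk}x_j)^{-\gamma}-1\Big).
\end{equation}
The function $h$ is positive, decreasing and convex, with $h(0)=1$ and $h'(0)=-1$. By compactness, the bounds on derivatives used below are uniform in $r\in[1-p,1]$ and $\gamma\in[-1,1]$.

We need three auxiliary functions. First, let $g:\R\to\R$ be the inverse of $x\mapsto x+1-h(x)$. Then $0<g'<1$ and
\begin{equation}\label{eq.taylor}
g(2z)=z+h_2z^2+O(|z|^3),\qquad h_2:=h''(0)/4\in\mathbb Q .
\end{equation}
Second, let $\rho(z)=g(z)-z=h(g(z))-1$. This function is decreasing, $1$-Lipschitz and larger than $-1$, with $\rho(0)=0$ and $\rho'(0)=-\frac12$. Hence
\begin{equation}\label{eq.limiter}
-1<\rho(\rho(z))<\rho(-1)\le1\qquad\text{for all }z\in\R .
\end{equation}
Third, for $|w|\le a$ let $\gamma f(w)$ be the solution $u$ of
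\[
u+h(-u)=h(u)h(w)^{-\gamma}.
\]
Then $f(0)=0$ and $f'(0)=\frac13$. The first two derivatives of $f$ are bounded by a constant, because those of $h^{-\gamma}$ carry a factor $\gamma$. Fix a rational constant $a_0\in(0,a/4]$ such that $|f(w)|\le a/2$ for $|w|\le2a_0$.

\subsection{The ideal network}

There is one agent for each gate. For each $k\le m$ there are four more: a \emph{reader}, two \emph{limiters} $k'$ and $k''$, and a \emph{writer}. Every agent $i$ carries a signal $v_i$. We write $s_k$ for the signal of reader $k$, which serves as the $k$-th input of the circuit, and $w_k$ for the signal of writer $k$. We want agent $i$ to follow the rule $v_i=\Gamma_i(v)$ given below.
\begin{center}
\begin{tabular}{llll}
\toprule
Agent & Level & Input $z_i$ & Rule $\Gamma_i$\\
\midrule
reader $k$ & $0$ & $0$ & $f(w_k)$\\
gate $i$ & as in the circuit & $2\eta\,\ell_i(v)$ & $\ell_i(v)^2$\\
limiter $k'$ & $D+1$ & $24\,\ell^{\rm out}_k(v)/a_0$ & $\rho(z_i)$\\
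limiter $k''$ & $D+2$ & $v_{k'}$ & $\rho(z_i)$\\
writer $k$ & $D+3$ & $a_0v_{k''}$ & $-g(-z_i)$\\
\bottomrule
\end{tabular}
\end{center}
The rules do not depend on $\eta$. The limiters serve to exclude distant equilibria of the free game.

For $s\in[-1,1]^m$ and a small $E\in\R^n$, let $V(s,E)$ be the vector obtained by giving the readers the signals $s$ and setting $v_i=\Gamma_i(v)+E_i$ for the other agents, level by level. Let $\Phi_k(s,E)=f(w_k)+E_k$ be the value returned to reader $k$. Then $\Phi_k(s,0)=\phi(P_k(s))$, where
\[
\phi(x)=f\Big(-g\big(-a_0\,\rho(\rho(24x/a_0))\big)\Big),\qquad \phi(0)=0,\qquad \phi'(0)=\tfrac13\cdot\tfrac12\cdot\tfrac14\cdot24=1,
\]
and $|\phi''|\le C$ on $[-1,1]$. We fix $C_*$ and then $\tau_*\le\min\{a_0^2/48,\,1/(25C_*)\}$ so that
\begin{equation}\label{eq.phi}
|\phi(x)-x|\le(C_*-1)x^2,\qquad|\phi'(x)|\le2\qquad\text{for }|x|\le\tau_* .
\end{equation}

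Let $\mathcal K$ be the convex polytope of signal vectors such that
\[
|s|\le a,\qquad|\ell_i|\le2\ \text{ and }\ |v_i|\le5\ \text{ for gates},\qquad|z_i|,|v_i|\le a_0\ \text{ for limiters and writers}.
\]
When $E=0$, the gates have $|\ell_i|,|v_i|\le1$, and the limiters and writers have $|z_i|,|v_i|\le24\tau/a_0\le a_0/2$. Each level applies affine maps with moderate coefficients, followed by functions whose first two derivatives are bounded in these ranges. By induction over the levels, there is a moderate integer $B$ such that, on $\{|s|\le a,\ |E|\le1/B\}$,
\begin{equation}\label{eq.B}
V(s,E)\in\mathcal K,\qquad\text{and the maps }V,\ \Phi,\ \partial_s\Phi\text{ are }B\text{-Lipschitz}.
\end{equation}
Set $\xi=\tau^2/(16B^2)$. Choose $\eta\le a/8$ with $C_1nL\eta\le\xi/2$, where $C_1$ is the constant of Lemma~\ref{lem.error} below.

\subsection{The market}

We use centered positions $y=x-x^0$, where $x^0_i=0$ unless $i$ is a reader. Write $u_k$ for the centered position of reader $k$. Signals are defined from positions, level by level, by
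\begin{equation}\label{eq.signals}
s_k=\frac{u_k}{\gamma},\qquad v_i=\frac{y_i-z_i/2}{h_2\eta^2}\ \ \text{(gates)},\qquad v_i=y_i-z_i\ \ \text{(limiters)},\qquad v_i=y_i\ \ \text{(writers)}.
\end{equation}
This is an affine bijection between $y$ and $v$. In both directions its coefficients are moderate and have a moderate common denominator. The same is true of the inputs $z_i=z_i^0+\sum_ja_{ij}y_j$, in which only agents $j$ of lower level than $i$ occur.

\smallskip
\noindent\textbf{Covariances.}
Let $d_i=\varsigma^{2\,\mathrm{level}(i)}$ and $\Sigma_{ii}=d_i$. If $j$ has lower level than $i$, put $\Sigma_{ij}=\Sigma_{ji}=d_ia_{ij}/\gamma$. Distinct agents of equal level are uncorrelated. After division by $d_i$, the Brownian part of \eqref{eq.normal} is, up to an additive constant,
\[
-y_i+\sum_ja_{ij}y_j+\sum_j\frac{d_j}{d_i}a_{ji}y_j .
\]
Only agents of higher level than $i$ occur in the last sum. Choose $\varsigma$ so small that the absolute values of its coefficients add up to at most $\zeta/2$. Require also that all correlations, which are bounded by $\varsigma\max|a_{ij}/\gamma|$, are at most $1/(2n)$. Then $\Sigma$ is positive definite.

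\smallskip
\noindent\textbf{Jumps.}
Gates and limiters have $\alpha_i=1$ and $\lambda_i=d_i$. Writers have $\alpha_i=-1$ and $\lambda_i=d_i$. The $k$-th common process has intensity $\Lambda$ and moves only two stocks: that of writer $k$ by $1$, and that of reader $k$ by $\beta$. Every reader has center $x^0$, and an individual jump of size $\alpha$ and intensity $\lambda$. For an integer $N$, take
\begin{align*}
\text{exponential:}&&x^0&=-N,&\beta&=1,&\alpha&=-1,&K&=\ee^{N},&K'&=\ee^{-N},\\
\text{power:}&&x^0&=r(1-2^{-N}),&\beta&=2^N,&\alpha&=-\frac{r}{r+x^0},&K&=2^{-Nr},&K'&=|\alpha|^{-r}.
\end{align*}
Substitution gives $h(\beta(x^0+u))=Kh(u)$ and $h(\alpha(x^0+u))=K'h(-u)$. Choose rational $\Lambda$ and $\lambda$ such that
\[
\kappa:=\Lambda\beta K\qquad\text{and}\qquad\kappa':=\lambda|\alpha|K'
\]
lie in $[1-\zeta,1+\zeta]$. The common jump enters the equation of a writer $i$ with the coefficient $\omega:=\Lambda K^{-\gamma}/d_i$. Now $\Lambda K^{-\gamma}$ equals $\kappa\ee^{-N(1+\gamma)}$ in the exponential case and $\kappa2^{-Np}$ in the power case. We can therefore choose $N$ with $2^N$ moderate and $0<\omega\le\zeta$.

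\smallskip
\noindent\textbf{Drifts.}
The drift $\mu_i$ sets the constant term of \eqref{eq.normal}. We choose it, rational, so that the first-order conditions divided by $d_i$ read
\begin{align}
y_i+1-h(y_i)&=z_i+e_i&&\text{(gates and limiters)},\label{eq.G}\\
w_k-1+h(-w_k)-\omega\,h(w_k)h(u_k)^{-\gamma}&=z_i+e_i&&\text{(writer $k$)},\label{eq.W}\\
u_k+\kappa'h(-u_k)-\kappa\,h(u_k)h(w_k)^{-\gamma}&=e_i&&\text{(reader $k$)}.\label{eq.R}
\end{align}
Here $e_i=e_i^0+\sum_j(d_j/d_i)a_{ji}y_j$, and $e_i^0\in\{0,\zeta/2\}$ is selected so that $\mu_i\neq0$. In particular,
\begin{equation}\label{eq.e}
|e_i|\le\zeta(1+|y|).
\end{equation}
Each left-hand side, as a function of the agent's own position, has derivative at least $1$ and maps her admissible interval onto $\R$. The solution $\hat y_i$ is her best response in the free game.

\smallskip
\noindent\textbf{Box, accuracy and normalization.}
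The box $A$ is given by $|s_k|\le a$ for readers and $|y_i|\le a$ for the other agents. Let $\bar y_i=\hat y_i$ in the free game. In the restricted game, let $\bar y_i$ be the projection of $\hat y_i$ onto the agent's interval. Since $\partial^2c_i/\partial y_i^2\le-c\,d_i$, we can choose $\varepsilon$ so that every $\varepsilon$-equilibrium satisfies
\begin{equation}\label{eq.close}
|y_i-\bar y_i|\le\zeta\qquad\text{for all }i .
\end{equation}
Finally, multiplying $R^i$ by a nonzero number and dividing $\pi_i$ by the same number changes no rate. We apply the factor $2^{-N-1}\operatorname{sgn}\mu_i$. This makes all drifts positive and puts all jump sizes in $[-\frac12,\frac12]$, as \eqref{eq.stock} requires. We continue to work in the coordinates $y$.

All data have moderate numerators and denominators and can be computed in polynomial time. In the exponential case, $|\Delta_j\pi_j|/\delta\le2N+2$ on $A$. This proves Theorem~\ref{thm.sim}(a).

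\subsection{Error estimates}

Let $\hat v_i$ be given by \eqref{eq.signals} with $\hat y_i$ in place of $y_i$ and with $z_i$ unchanged. Put $\mathcal E_i(v)=\hat v_i-\Gamma_i(v)$. Gradients are taken in $v$ and measured in the $\ell^1$ norm.

\begin{lemma}\label{lem.error}
Suppose that $|y|$ is bounded by a moderate number that does not depend on $\zeta$. Then $|\mathcal E_i|+|\nabla\mathcal E_i|$ is at most
\begin{enumerate}
\item[(i)] $C_1nL\eta+O^*(\zeta)$, with a constant $C_1$, for a gate with $|\ell_i|\le2$;
\item[(ii)] $O^*(\zeta)$ for a limiter with $|z_i|\le a_0$;
\item[(iii)] $O^*(\zeta)$ for writer $k$, if $|z_i|\le2a_0$, $u_k\le2$ and $h(u_k)\le8$;
\item[(iv)] $O^*(\zeta)$ for reader $k$, if $|w_k|\le2a_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantities $e_i$, $\nabla e_i$, $\omega$, $\kappa-1$ and $\kappa'-1$ are $O^*(\zeta)$. If they are set to zero, the solutions of \eqref{eq.G}--\eqref{eq.R} are $g(z_i)$, $-g(-z_i)$ and $\gamma f(w_k)$. In the stated ranges these lie in $[-a/2,a/2]$. By the implicit function theorem, the nearby solutions are smooth in all parameters, with first and second derivatives bounded by a constant. So setting the five quantities to zero changes $\hat v_i$ and its gradient by $O^*(\zeta)$. After this change $\mathcal E_i$ vanishes, unless $i$ is a gate. For a gate it equals
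\[
\frac{g(2\eta\ell_i)-\eta\ell_i}{h_2\eta^2}-\ell_i^2 .
\]
By \eqref{eq.taylor} and the bound on $g'''$, this function of $\ell_i$ and its derivative are at most $C\eta$. It remains to note that $|\nabla\ell_i|\le nL$.
\end{proof}

On $\mathcal K$ we have $|u_k|\le a$, so all four cases apply. For small $\zeta$,
\begin{equation}\label{eq.Esmall}
|\mathcal E|\le\xi\quad\text{and}\quad\Lip\mathcal E\le\xi\qquad\text{on }\mathcal K .
\end{equation}

\begin{lemma}\label{lem.apriori}
For small $\zeta$, every $\varepsilon$-equilibrium of either game has $|s|\le a$, and $|y|$ is bounded by a moderate number that does not depend on $\zeta$.
\end{lemma}

\begin{proof}
In the restricted game this follows from the definition of $A$. Consider the free game and put $\vartheta=\zeta(1+|y|)$. By \eqref{eq.G}, \eqref{eq.e} and \eqref{eq.close}, gates and limiters satisfy $|y_i-g(z_i)|\le2\vartheta$. Since $|g(z)|\le|z|$, induction over the levels gives
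\begin{equation}\label{eq.growth}
|y_i|\le B'(1+|u|+\vartheta)\qquad\text{for gates and limiters},
\end{equation}
where $B'$ is moderate and independent of $\zeta$. For the limiters we also get $|v_{k''}-\rho(\rho(z_{k'}))|\le4\vartheta$. By \eqref{eq.limiter},
\begin{equation}\label{eq.zw}
|z_i|\le a_0(1+4\vartheta)\le a_0+\vartheta\qquad\text{for writers}.
\end{equation}

\emph{Exponential utility.} Drop the index $k$. If $\hat w\le0$, the left side of \eqref{eq.W} is at most $\hat w$, so $\hat w\ge z_i+e_i$. If $\hat w\ge\max\{0,\gamma u\}$, it is at least $\hat w-\omega$, so $\hat w\le z_i+e_i+\omega$. Likewise, \eqref{eq.R} gives $\hat u\ge e_i-\kappa'$ if $\hat u\le0$, and $\hat u\le e_i+\kappa$ if $\hat u\ge\gamma w$. Since $\gamma<\frac13$,
\[
|w|\le\tfrac13|u|+1+4\vartheta,\qquad|u|\le\tfrac13|w|+1+4\vartheta .
\]
Thus $|u|,|w|\le\frac32+6\vartheta$. With \eqref{eq.growth}, this gives $|y|\le B''(1+\vartheta)$ for a moderate $B''$ independent of $\zeta$. If $\zeta B''\le\frac12$, it follows that $|y|\le4B''$. Hence $\vartheta=O^*(\zeta)$, $|u|\le2$ and $h(u)\le8$.

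\emph{Power utility.} Admissibility gives $|u|,|w|<r<1$, so \eqref{eq.growth} bounds $|y|$ in the same way. Moreover $h(w)>h(r)>\frac12$, and so $h(w)^{-\gamma}>\frac12$. If $\hat u\le0$, then \eqref{eq.R} gives $\kappa h(\hat u)/2\le\kappa'+\vartheta$. Thus $h(\hat u)\le3$, whatever the sign of $\hat u$, and \eqref{eq.close} gives $h(u)\le8$.

In both cases, \eqref{eq.zw} and Lemma~\ref{lem.error}(iii) yield $|w_k|\le a_0+O^*(\zeta)\le2a_0$. Lemma~\ref{lem.error}(iv) then yields $|s_k|\le a/2+O^*(\zeta)\le a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.sim}(b) and (c)}

Take an $\varepsilon$-equilibrium of either game, and put $E_i=v_i-\Gamma_i(v)$. We claim that $|E_i|\le2\xi$ and that $\hat y_i$ lies inside the interval of agent $i$. We argue by induction over the levels $1,\dots,D+3$, and treat the readers last.

By Lemma~\ref{lem.apriori}, $|s|\le a$. If the claim holds below the level of $i$, the lower signals agree with those of $V(s,E')$ for some $|E'|\le2\xi\le1/B$. By \eqref{eq.B}, the input of agent $i$ obeys the bound defining $\mathcal K$. Lemma~\ref{lem.error} gives $|\hat v_i-\Gamma_i(v)|\le\xi$. As in its proof, $|\hat y_i|\le|z_i|+O^*(\zeta)<a$. So $\bar y_i=\hat y_i$, and \eqref{eq.close} gives $|v_i-\hat v_i|=O^*(\zeta)\le\xi$. For reader $k$ we now have $|w_k|\le a_0$, so $|\hat v_k|\le a/2+\xi<a$, and the same argument applies. This proves the claim.

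It follows that $v=V(s,E)\in\mathcal K$ and $s=\Phi(s,E)$. By \eqref{eq.phi} and \eqref{eq.B},
\begin{equation}\label{eq.PhiP}
|\Phi(s,E)-P(s)|\le(C_*-1)\tau^2+2B\xi\le C_*\tau^2\qquad\text{whenever }|s|\le a,\ |E|\le2\xi .
\end{equation}
Since $C_*\tau\le1$, this proves (b). At an exact equilibrium of either game we have $y=\hat y$ and $y$ lies in the box. The two games therefore have the same equilibria, and these satisfy $E=\mathcal E(v)$.

Now fix $s$ with $|s|\le2\tau\le a$. By \eqref{eq.B} and \eqref{eq.Esmall}, the map $E\mapsto\mathcal E(V(s,E))$ sends $[-2\xi,2\xi]^n$ into itself and is $B\xi$-Lipschitz in $(s,E)$. Since $B\xi\le\frac12$, it has a unique fixed point $E(s)$, which is $2B\xi$-Lipschitz in $s$. Define
\[
\widetilde P(s)=\Phi(s,E(s)).
\]
By \eqref{eq.PhiP}, $|\widetilde P-P|\le C_*\tau^2$ and $|\widetilde P|\le2\tau$. By \eqref{eq.phi} and \eqref{eq.B},
\[
\Lip\widetilde P\le2\Lip P+2B\xi+2B^2\xi\le2\Lip P+\tfrac14 .
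\]
Every equilibrium has $v=V(s,E(s))$ and $s=\widetilde P(s)$, so it is determined by $s$. Conversely, let $s=\widetilde P(s)$ and $v=V(s,E(s))$. Then $v_i=\Gamma_i(v)+\mathcal E_i(v)=\hat v_i$ for every agent. So $y=\hat y$, which means that $y$ is admissible and is an equilibrium. This proves (c). \qed

\section{Lower bounds}\label{sec.lower}

The preferences remain fixed and common to all agents. Theorems~\ref{thm.count}--\ref{thm.strong} hold for both utilities and, unless stated otherwise, for both the free and the restricted game. Every instance constructed has at least one equilibrium, by Brouwer's theorem.

A \emph{linear circuit} is a straight-line program built from rational constants, additions, multiplications by given rational constants, and maxima. Write $\clip(x)=\min\{1,\max\{0,x\}\}$, applied coordinatewise. The next lemma is proved in Appendix~\ref{app.linear}.

\begin{lemma}\label{lem.linear}
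Given a linear circuit computing $G:\R^m\to\R^m$ and a rational $\epsilon_0>0$ in binary, one can construct in polynomial time a bounded circuit with $|P-G|\le\epsilon_0$ on $[-1,1]^m$.
\end{lemma}

\subsection{One common Poisson process}

\begin{theorem}\label{thm.count}
There is a constant $c>0$ such that, for every $n\ge5$, some market with $n$ agents and $m=1$ has at least $c\,2^n$ equilibria.
\end{theorem}

\begin{proof}
Let $\tau=\tau_*$, and let $P$ be $\tau$ times the $(n-4)$-fold iterate of $s\mapsto2s^2-1$. It is computed by a bounded circuit with $n-4$ gates. The iterate is the Chebyshev polynomial of degree $2^{n-4}$. It takes the values $1$ and $-1$ alternately at points that run from $-1$ to $1$ with gaps at most $2^{6-n}$. At least $\tau2^{n-6}-1$ of these points lie in $[-\tau/2,\tau/2]$. Along them $\widetilde P(s)-s$ alternates in sign, since $C_*\tau^2<\tau/2$. So the number of equilibria is at least $\max\{1,\tau2^{n-6}-2\}\ge\tau2^{n-6}/3$.
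\end{proof}

\begin{theorem}\label{thm.unique}
For $m=1$, deciding whether the equilibrium is unique is coNP-hard. Hence, unless $\mathrm P=\mathrm{NP}$, no necessary and sufficient condition for uniqueness in these markets can be checked in polynomial time.
\end{theorem}

\begin{proof}
Take a Boolean formula in conjunctive normal form. By adding a clause that consists of one new variable, we may assume that the all-false assignment does not satisfy it. Let $\tau=\tau_*$. We read truth values from $s$ by a Cantor encoding, a device used in \cite{SS}:
\[
x_1=\clip(8s/\tau-1),\qquad b_j=\clip(3x_j-1),\qquad x_{j+1}=3x_j-2b_j .
\]
Give the $j$-th variable the value $b_j$ and its negation the value $1-b_j$. Let $Y(s)$ be the minimum, over the clauses, of the largest value of a literal. Then $G=\max\{0,2Y-1\}$ is computed by a linear circuit, takes values in $[0,1]$, and has $G(\tau/8)=0$.

If $G(s)>0$, rounding the $b_j$ gives a satisfying assignment. Conversely, if $(b_j^*)$ is a satisfying assignment, then $x_1=\sum_j2b_j^*3^{-j}$ produces $b_j=b^*_j$. Thus $G\equiv0$ if the formula is unsatisfiable, and otherwise $G(s^*)=1$ for some $s^*\in(\tau/8,\tau/4]$.

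By Lemma~\ref{lem.linear}, take a bounded circuit $P_0$ within $\frac1{24}$ of $\frac1{24}+\frac{11}{12}G$. The polynomial $\psi(x)=3x^2-2x^3$ maps each of $[0,1]$, $[0,\frac1{12}]$ and $[\frac{11}{12},1]$ into itself, and $|\psi'|\le\frac12$ on $[0,\frac1{12}]$. The chain rule gives a polynomially large $J$ with $\Lip P_0\le2^{J-2}$. Let $P=\tau\,\psi^{\circ J}\circ P_0$. By \eqref{eq.product} it is computed by a bounded circuit, and we apply Theorem~\ref{thm.sim}.

If the formula is unsatisfiable, then $0\le P_0\le\frac1{12}$ on $[-1,1]$. So $\Lip P\le\frac14$ and $\Lip\widetilde P\le\frac34$, and the equilibrium is unique. If it is satisfiable, then $P(s)-s$ is at least $\tau$ at $s=-\tau$, at most $-\tau/24$ at $s=\tau/8$, and at least $2\tau/3$ at $s=s^*$. Since $|\widetilde P-P|\le\tau/25$, there are at least two equilibria.
\end{proof}

\subsection{Several common Poisson processes}

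Suppose that a linear circuit computes a map $G$ of $[0,1]^m$ into itself. By Lemma~\ref{lem.linear}, take $P$ within $\tau^2$ of $\frac\tau2G(\clip(2s/\tau))$, and apply Theorem~\ref{thm.sim}. For any $\varepsilon$-equilibrium $\pi$, the point $x=\clip(2s(\pi)/\tau)$ satisfies
\begin{equation}\label{eq.fixed}
|x-G(x)|\le|2s(\pi)/\tau-G(x)|\le2(C_*+1)\tau\le4C_*\tau .
\end{equation}

\begin{theorem}\label{thm.two}
For $m=2$, finding an $\varepsilon$-equilibrium is PPAD-hard. For the restricted game it is PPAD-complete.
\end{theorem}

\begin{proof}
Finding an exact fixed point of a map $G:[0,1]^2\to[0,1]^2$ given by a linear circuit is PPAD-hard. This is \cite[Theorem~14]{Mehta}, which builds on \cite{CD}.

Given $x$ as in \eqref{eq.fixed}, select at each maximum an argument that attains it at $x$. The points of $[0,1]^2$ where the same arguments attain the maxima form a polytope, on which $G$ is affine. The minimum of $|x'-G(x')|$ over this polytope is the value of a linear program. Its size is polynomial in that of $G$, independently of $\tau$. So the value is either zero or at least $2^{-J}$, for an explicit polynomially large $J$. If we choose $\tau$ with $4C_*\tau<2^{-J}$, the linear program returns an exact fixed point. Membership in PPAD is Theorem~\ref{thm.upper}(iii).
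\end{proof}

\begin{theorem}\label{thm.strong}
If $m$ is part of the input, finding an $\varepsilon$-equilibrium is PPAD-hard for instances of height $H\le n^C$. For the restricted game this remains true when $\Sigma$ is diagonal.
\end{theorem}

\begin{proof}
We reduce from the PPAD-complete problem \textsc{Pure-Circuit} \cite[Theorem~2.1]{DFHM}. An instance has $m$ nodes, each of which is the output of exactly one constraint. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that all constraints hold. There are two kinds.
\begin{itemize}
\item NOR, with inputs $i,j$ and output $k$. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item PURIFY, with input $i$ and outputs $j,k$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
For NOR, put $G_k(x)=\clip(3-5\max\{x_i,x_j\})$. For PURIFY, put $G_j(x)=\clip(5x_i-1)$ and $G_k(x)=\clip(5x_i-3)$. Read a coordinate as $0$ if it is at most $\frac15$, as $1$ if it is at least $\frac45$, and as $\bot$ otherwise. Then every $x$ with $|x-G(x)|\le\frac15$ gives a solution. By \eqref{eq.fixed}, $\tau=\tau_*$ suffices.

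Each coordinate of $G$ is one of three fixed functions. Approximating each separately gives a circuit with $O(m)$ gates, and with $D$ and $L$ constant. Theorem~\ref{thm.sim}(a) gives $H\le n^C$.

For the last statement, let $\varrho_{ij}$ be the Brownian correlations. Let $\Delta^{ij}$ have entry $\sqrt{\Sigma_{ii}}$ in position $i$, entry $\operatorname{sgn}(\varrho_{ij})\sqrt{\Sigma_{jj}}$ in position $j$, and zeros elsewhere. Then
\[
\Sigma=\Sigma'+\sum_{i<j}|\varrho_{ij}|\,\Delta^{ij}(\Delta^{ij})^{\top},
\]
where $\Sigma'$ is diagonal and $\Sigma'_{ii}\ge\Sigma_{ii}/2$. Replace $\Sigma$ by $\Sigma'$. For each $\varrho_{ij}\ne0$, add a common Poisson process with jump vector $\epsilon_1\Delta^{ij}$ and intensity $|\varrho_{ij}|/\epsilon_1^2$. The second-order Taylor terms of the new summands in \eqref{eq.rate} are exactly the Brownian terms that were removed. So for $\epsilon_1$ a small enough inverse polynomial, the rates change on $A$ by at most $H^{O(1)}\epsilon_1\le\varepsilon/4$. Every $\varepsilon/2$-equilibrium of the new restricted game is then an $\varepsilon$-equilibrium of the old one.
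\end{proof}

\begin{remark}
Logarithmic utility is absent from these results because the agents' problems then decouple, as observed in \cite{LHYZ}.
\end{remark}

\subsection{Non-constant strategies}

The solver of \cite{LHYZ} returns feedback rules, so one may ask whether leaving the class of constant strategies avoids the lower bounds. Consider the restricted game. Call a profile a \emph{near-equilibrium} if no agent can increase $J_i$ by more than $T^{5/4}|U_i(X_0)|$. In the \emph{open-loop} sense, the other agents keep their processes after a deviation. In the \emph{closed-loop} sense, they keep their feedback rules $\pi^j(t,X_{t-})$. The next result is proved in Appendix~\ref{app.dynamic}.

\begin{proposition}\label{prop.dynamic}
There is an integer constant $C_2$ such that the following holds for every restricted game with $T=H^{-C_2}$. Let $t$ be uniform on $[0,T]$ and independent of the market.
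\begin{enumerate}
\item[(i)] For an open-loop near-equilibrium, the vector $\pi_t$ is an $\varepsilon/2$-equilibrium with probability at least $\frac34$.
\item[(ii)] For a closed-loop near-equilibrium whose rules are Borel and $T^{-1/4}$-Lipschitz in the state, the same holds for $\pi(t,X_0)$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor.dynamic}
Suppose that a randomized polynomial-time algorithm returns a near-equilibrium as in (i) or (ii), in a form that allows the vector there to be sampled to any polynomial number of digits in polynomial time. Suppose that it does so for all restricted games with $m=2$, or for all restricted games with diagonal $\Sigma$ and $H\le n^C$, with $C$ as in Theorem~\ref{thm.strong}. Then every problem in PPAD has a randomized polynomial-time algorithm.
\end{corollary}

\begin{proof}
Regrets are $H^{O(1)}$-Lipschitz on $A$. A sufficiently accurate sample, projected onto $A$, is therefore an $\varepsilon$-equilibrium with probability at least $\frac34$. Apply Theorem~\ref{thm.two} or Theorem~\ref{thm.strong}.
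\end{proof}

In the second case of the corollary, the horizon and the tolerance $T^{5/4}$ are inverse polynomial in $n$. Multiplying the drifts, covariances and intensities by $T$ gives an equivalent game with horizon $1$.

\section{Conclusion}\label{sec.conclusion}

With position limits and a general Brownian covariance, the number of common Poisson processes governs the difficulty of the relative investment game. With none, the constant equilibrium is unique. With one, an approximate equilibrium can still be found efficiently, although there may be exponentially many equilibria and uniqueness is coNP-hard to decide. With two, the search problem is PPAD-complete. Unless PPAD is tractable, polynomial guarantees for solvers of the kind covered by Corollary~\ref{cor.dynamic} need structural assumptions on the market.

We leave two questions open. The first is the largest possible number of equilibria under the one-factor covariance of \cite{LHYZ}. The second is the complexity of finding an equilibrium for $m=1$ without position limits.

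\appendix

\section{Proof of Theorem~\ref{thm.upper}}\label{app.upper}

Let $\mathcal B=[-\bar b,\bar b]^m$, where $\bar b=\lfloor\log_2H\rfloor\min_i\delta_i$ in the exponential case and $\bar b=4\lceil\log_2H\rceil$ in the power case. Then $\mathbf b(A)\subset\mathcal B$, and $F$ and its first derivatives are at most $H^{O(1)}$ on $A\times\mathcal B$.

Multiply $-F_i(\pi,b)$ by $\delta_i/\theta_i$ in the exponential case, and by $1/(p_i\theta_i)$ in the power case. For fixed $b$, the result is $(Q\pi)_i$ plus a nondecreasing function of $\pi_i$ alone, where respectively
\[
Q=\diag\Big(\frac{\Sigma_{ii}}{\theta_i}\Big)-\frac\Sigma n,\qquad Q=\diag\Big(\frac{(1-p_i)\Sigma_{ii}}{p_i\theta_i}\Big)+\frac\Sigma n .
\]
The Cauchy--Schwarz inequality gives $0\preceq\Sigma\preceq n\diag(\Sigma_{ii})$, so $Q\succeq H^{-O(1)}I$. The rescaled vector field is therefore the gradient of a strongly convex function. Its minimizer $\pi(b)$ over $A$ is characterized by
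\begin{equation}\label{eq.VI}
F_i(\pi(b),b)\,\big(y-\pi_i(b)\big)\le0\qquad\text{for all }i\text{ and }y\in A_i .
\end{equation}
Strong convexity makes $\pi(\cdot)$ Lipschitz with constant $H^{O(1)}$. The ellipsoid method \cite{GLS} computes $\pi(b)$ in time polynomial in the input length and the number of digits requested.

The map $\Psi(b)=\mathbf b(\pi(b))$ sends $\mathcal B$ into itself and is $H^{O(1)}$-Lipschitz. By Lemma~\ref{lem.static} and \eqref{eq.VI}, the equilibria are the points $\pi(b)$ with $\Psi(b)=b$. Brouwer's theorem gives existence. If $m=0$ there is no parameter $b$, and the minimizer is the only equilibrium. This proves (i).

By concavity and \eqref{eq.VI},
\[
\Reg_i(\pi(b))\le|q_{ii}|\max_{y\in A_i}F_i\big(\pi(b),\Psi(b)\big)\big(y-\pi_i(b)\big)\le H^{O(1)}|\Psi(b)-b| .
\]
Regrets are $H^{O(1)}$-Lipschitz and $\varepsilon\ge1/H$. It is therefore enough to find $b$ with $|\Psi(b)-b|\le\epsilon_2$, for a suitable $\epsilon_2=H^{-O(1)}$, and to return a rational approximation of $\pi(b)$ in $A$.

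If $m=1$, then $\Psi(b)-b$ is nonnegative at $-\bar b$ and nonpositive at $\bar b$. Bisect, evaluating this function at each midpoint to accuracy $\epsilon_2/4$. Stop if the computed value is at most $\epsilon_2/2$ in absolute value. Otherwise its sign is correct, and we keep a half interval with a sign change. The Lipschitz bound forces a stop within $O(\log H)$ steps, which proves (ii).

For general $m$, a grid with $H^{O(m)}$ points contains a suitable $b$. For membership in PPAD, round the values of $\Psi$ on a fine grid to rational points of $\mathcal B$, and interpolate linearly on the standard triangulation. The resulting map is within $\epsilon_2/2$ of $\Psi$, can be evaluated exactly in polynomial time, and has a Lipschitz constant of polynomial bit length. Finding a point that such a map moves by at most $\epsilon_2/2$ is in PPAD \cite[Section~2]{EY}. This proves (iii). \qed

\section{Proof of Lemma~\ref{lem.linear}}\label{app.linear}

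A bounded circuit can multiply numbers in $[-1,1]$, because
\begin{equation}\label{eq.product}
xx'=\Big(\frac{x+x'}2\Big)^2-\Big(\frac{x-x'}2\Big)^2 .
\end{equation}
For $x\in[-1,1]$, consider the Newton--Schulz iteration $x_0=x$, $x_{j+1}=(3x_j-x_j^3)/2$ for the sign function \cite{Higham}. It preserves $[-1,1]$ and the sign. For $x>0$,
\[
\frac{1-x_{j+1}}{x_{j+1}}=\frac{1-x_j}{x_j}\cdot\frac{2-x_j-x_j^2}{3-x_j^2}\le\frac23\cdot\frac{1-x_j}{x_j}.
\]
Thus $x(1-x_J)\le x(1-x_J)/x_J\le(2/3)^J$. By symmetry, $xx_J$ is within $(2/3)^J$ of $|x|$ on $[-1,1]$, and it is computed with $O(J)$ gates.

Induction along the linear circuit gives an integer $K$ of polynomial bit length with the following property. If the input is in $[-1,1]^m$ and each maximum is evaluated with an error of at most $\epsilon'\le1$, then all values are at most $K/2$ in absolute value, and the outputs change by at most $K\epsilon'$. Write
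\[
\max\{x,x'\}=\frac{x+x'}2+\frac K2\Big|\frac{x-x'}K\Big|,
\]
and replace each absolute value by the approximation above, with $J$ such that $K^2(2/3)^J\le\min\{1,\epsilon_0\}$. The result is a bounded circuit of polynomial size with the required accuracy. \qed

\section{Proof of Proposition~\ref{prop.dynamic}}\label{app.dynamic}

Take any $A$-valued predictable profile, and let $Z_t=U_i(X_t)/U_i(X_0)$. The processes $Z$ and $X$ solve linear stochastic equations whose coefficients and jump intensities are at most $H^{O(1)}$. If $C_2$ is large, It\^o's isometry and Gronwall's inequality give
\[
\E|Z_t-1|+\E|X_t-X_0|\le H^{O(1)}\sqrt T\qquad\text{for }t\le T,
\]
with an exponent that does not depend on $C_2$. Consequently,
\begin{equation}\label{eq.short}
\frac{J_i-U_i(X_0)}{|U_i(X_0)|}=\E\int_0^TZ_t\,c_i(\pi_t)\dif t=\E\int_0^Tc_i(\pi_t)\dif t+O\big(H^{O(1)}T^{3/2}\big).
\end{equation}

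In case (i), let agent $i$ deviate to the maximizer of $c_i(\cdot,\pi^{-i}_t)$ over $A_i$. This maximizer is a continuous function of $\pi_t^{-i}$, so it is predictable. Applying \eqref{eq.short} before and after the deviation gives
\[
\frac1T\,\E\int_0^T\Reg_i(\pi_t)\dif t\le H^{O(1)}T^{1/4}.
\]

In case (ii), let agent $i$ deviate to the deterministic maximizer of $c_i(\cdot,\pi^{-i}(t,X_0))$. The state equations are well posed, since their coefficients are locally Lipschitz with linear growth. Both before and after the deviation,
\[
\E|\pi(t,X_{t-})-\pi(t,X_0)|\le T^{-1/4}H^{O(1)}\sqrt T .
\]
Since $c_i$ is $H^{O(1)}$-Lipschitz on $A$, \eqref{eq.short} gives the same bound on the average of $\Reg_i(\pi(t,X_0))$.

In both cases, sum over $i$ and apply Markov's inequality. As $n\le H$ and $\varepsilon\ge1/H$, some regret exceeds $\varepsilon/2$ with probability at most $H^{O(1)}T^{1/4}$. This is at most $\frac14$ for large $C_2$. \qed

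\end{document}
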